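# Polynomial-Time Sparse Solution of Bounded Linear Systems with an Arbitrary Matrix and a Randomly Planted Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the system $Ax=a$, $Bx\ge b$, $\|x\|_\infty\le1$ in $n$ variables, with $d$ rows in $B$, has a solution planted on a uniformly random set of $k$ components. The planted values are independent and symmetric, and either lie on a grid of polynomial size or have polynomially bounded density down to machine precision. For every fixed $\gamma>0$ and all rational matrices $A$ and $B$, we show that a randomized polynomial-time algorithm finds, with probability at least $1-1/n$, a solution with at most $(k+d)n^\gamma$ nonzero components. If every $2kn^\gamma$ columns of $A$ are linearly independent, it finds the planted vector, which is then the minimal $\ell_0$ norm solution. For $m$ equations with columns in general position this allows $k$ up to $m/(2n^\gamma)$. No incoherence, restricted isometry or conditioning assumption is used.

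**Keywords:** $\ell_0$ minimization, linear equations, random supports, reweighting, linear programming

## 1. Introduction

Our subject is the problem

$$\min_x\ \|x\|_0\quad\text{s.t.}\quad Ax=a,\ \ Bx\ge b,\ \ \|x\|_\infty\le1, \tag{1}$$

where $A\in R^{m\times n}$, $B\in R^{d\times n}$ and all data are rational. Fung and Mangasarian [12] showed that (1) is equivalent to a concave $\ell_p$ problem for sufficiently small $p$. Their equivalence holds for *every* matrix, whereas the guarantees for $\ell_1$ minimization need a hypothesis such as restricted isometry [7]. They also found that successive linearization often reaches the sparsity of a randomly planted solution. We ask whether a polynomial algorithm can provably come close to the planted sparsity while keeping this freedom in the matrix.

Some assumption on the solution is needed. Both $\ell_0$ and $\ell_p$ minimization are NP-hard [15, 13], and the former is hard to approximate [1]. The classical results for random supports and signs [16, 6] still require incoherent columns. The closest earlier work is that of Chandrasekaran, Meka and Stavropoulos [8]. For an arbitrary matrix and most supports, they obtain small *prediction* error from a number of noisy observations polynomial in $k$. They allow arbitrary values on the support, but do not obtain a sparse exact solution. Their preconditioner sets aside on the order of $k^2$ columns, which they prove unavoidable for preconditioners of that kind.

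We obtain exact solutions with $kn^\gamma$ nonzero components when $d=0$. We know of no published bound of this order for arbitrary matrices. The algorithm repeatedly reweights small groups of columns. Its weights depend on $a$, and the difficulty is to show that the planted solution still looks random relative to them. We achieve this by consulting $a$ only through noisy threshold tests, and by merging columns that could cancel each other.

Several ideas are borrowed. Noisy thresholds with multiplicative weights come from differential privacy [14], as does their use against adaptivity [10]. Testing in the metric of the current covariance is suggested by stochastic localization [11] and outlier removal [9]. Other tools are credited where they appear.

Section 2 states the main result and derives it from a rank reduction. Section 3 gives the algorithm for that reduction, Section 4 proves it correct, and Section 5 concludes.

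Our notation is as follows. A prime denotes transposition, $M^+$ the pseudoinverse and $\preceq$ the semidefinite order. An unsubscripted $\|\cdot\|$ is the Euclidean or operator norm. The vector $x_F$ agrees with $x$ on the index set $F$ and is zero elsewhere. Constants in $O(\cdot)$ depend only on $\gamma$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$.

## 2. Sparse Solutions for Every Matrix

Fix $\gamma\in(0,1]$. Let $1\le k\le n$ and $1\le Q\le n^{1/\gamma}$ be integers. The planted vector is $\bar x=v_S$, where $S$ is a uniformly random set of $k$ indices. The values $v_1,\dots,v_n$ are independent of each other and of $S$. Each takes finitely many rational values in $[-1,1]$ and has the same law as its negative. We assume one of the following.

- **Grid case.** Every $v_j$ is a multiple of $1/Q$.
- **Smooth case.** Every $v_j$ lies in any given interval of length $\eta\ge2^{-n}$ with probability at most $Q\eta$.

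The grid case includes arbitrary fixed magnitudes on the grid with random signs. The smooth case includes finely rounded uniform and truncated Gaussian values. The algorithm knows $k$, $Q$ and the case, but not the laws of the $v_j$.

**Proposition 1 Sparse Solution in Polynomial Time** *For each fixed $\gamma$ there is a randomized polynomial-time algorithm with the following property. Fix any rational $A$, draw $\bar x$ as above and let $a=A\bar x$. Let $B$ and $b$, which may depend on $\bar x$, satisfy $B\bar x\ge b$.*

*(i) With probability at least $1-1/n$ the algorithm returns a feasible point of (1) with at most $(k+d)n^\gamma$ nonzero components.*

*(ii) If every set of at most $2kn^\gamma$ columns of $A$ is linearly independent, then $\bar x$ is the unique solution of (1), and the algorithm applied without $Bx\ge b$ returns it with probability at least $1-1/n$.*

We may assume that $n$ is large in terms of $\gamma$, since exhaustive search handles bounded $n$. We may also assume $k\le n^{1-\gamma}$, since otherwise any feasible point satisfies (i). Set

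$$L=\lceil\ln n\rceil,\qquad D=\lceil n^{\gamma/10}\rceil,\qquad s=\lceil140/\gamma\rceil,\qquad R=2sD^6k .$$

The proof rests on the following statement, which Sections 3 and 4 establish.

**Proposition 2 Reduction to Low Rank** *A randomized polynomial-time algorithm, given $A$ and $a$, either aborts or returns a list of polytopes $K_F\subset[-1,1]^F$, with $|F|\le s$, whose images under $A$ together span at most $R$ dimensions. Outside a set of pairs $(S,v)$ of probability at most $n^{-3}$, the following holds with probability at least $1/2$: a list is returned, and it contains polytopes whose index sets partition $S$ and which satisfy $\bar x_F\in K_F$.*

**Proof of Proposition 1:** Given a list, introduce a variable $t_{F,z}\ge0$ for each vertex $z$ of each $K_F$. Put $x=\sum t_{F,z}z$ and solve the linear program

$$\min\ \sum_{F,z}t_{F,z}\quad\text{s.t.}\quad Ax=a,\quad Bx\ge b,\quad \sum_{F\ni j}\sum_z t_{F,z}\le1\ \ (j=1,\dots,n). \tag{2}$$

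The last constraints imply $\|x\|_\infty\le1$. If the list has the property in Proposition 2, then (2) is feasible with value at most $k$. At an optimum, at most $sk$ of the last constraints are therefore tight. The equalities have rank at most $R$. Hence an optimal vertex has at most $R+d+sk$ positive variables, and

$$\|x\|_0\le s(R+d+sk)\le(k+d)n^\gamma .$$

Repeating $n$ times and keeping the sparsest feasible point proves (i). For (ii), apply (i) with $d=0$. Then $x-\bar x$ is a null vector of $A$ with at most $2kn^\gamma$ nonzero components, so it vanishes. Uniqueness follows in the same way. ■

**Example 1 Cancelling Columns** *Let the columns of $A$ come in nearly equal pairs, and let $v_j=\pm1$. On average about $k^2/(4n)$ pairs lie in $S$ with opposite signs, and each contributes almost nothing to $a$. Once $k\gg\sqrt n$, a small correlation with $a$ is therefore no reason to reject a column. This is why the algorithm keeps groups of columns.*

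**Remark 1 Linear Programs** *If $\bar x$ minimizes $c'x$ over the feasible region of (1), compute the optimal value and append the inequality $c'x\le c'\bar x$. Proposition 1 then gives an optimal solution with at most $(k+d+1)n^\gamma$ nonzero components.*

## 3. Finitely Terminating Reweighting Algorithm

We use three more parameters,

$$q=\lceil20(s+1)/\gamma\rceil,\qquad \theta=L^{-17},\qquad h=n^{-s-2}.$$

A *candidate* $F$ consists of a set of at most $s$ indices, also written $F$, a polytope $K_F=-K_F\subset[-1,1]^F$ and a weight $\omega_F>0$. Different candidates may have the same index set. Let $\Omega=\sum_F\omega_F$. The *width* of $F$ in a direction $u\in R^m$ is

$$w_F(u)=\max_{z\in K_F}|u'Az| .$$

For each $F$ choose $\dim K_F$ vertices spanning a parallelepiped of maximal volume, that is, a barycentric spanner [3]. Their images under $A$ are the *generators* of $F$. By Cramer's rule, each point of $K_F$ is a combination of these vertices with coefficients in $[-1,1]$. Thus

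$$(Az)(Az)'\preceq s\sum_{\text{generators }c\text{ of }F}cc'\qquad(z\in K_F). \tag{3}$$

List all generators as $c_i$, give each the weight $\omega_i$ of its candidate, and set

$$M=\sum_i\omega_ic_ic_i',\qquad r=\operatorname{rank}M,\qquad \Lambda_i=c_i'M^+c_i .$$

Then $\omega_i\Lambda_i\le1$ and $\sum_i\omega_i\Lambda_i=r\le n$. Let $\Lambda_F$ be the sum of $\Lambda_i$ over the generators of $F$.

Call $i$ a *center* if $\Lambda_i\ge D^4$. For a center put $\bar u=M^+c_i/\Lambda_i$, and let $\mu(\tau)$ be the total weight of the candidates with $w_F(\bar u)\ge\tau$. Let $\tau_i$ maximize $\tau^q\mu(\tau)$ on $(0,1]$, and define

$$\mu_i=\mu(\tau_i),\qquad u_i=6s\,\bar u/\tau_i .$$

Finally let $g=1/(1+e^{-\phi})$, where $\phi$ is an even, piecewise polynomial $C^4$ function that is nondecreasing in $|y|$. It equals $-\ln(D-1)$ for $|y|\le1$ and $L^2$ for $|y|\ge2$, and its first four derivatives are $O(L^2)$. Thus $g\ge1/D$, with equality on $[-1,1]$. The first four derivatives of $\ln g$ and $\ln(1-g)$ are bounded by $L^9$.

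**Algorithm 1 Reweighting with Merging** *Start with the $n$ candidates $\{j\}$, each with polytope $[-1,1]$ and weight $Dk/n$. Before each step, abort if $\Omega>D^2k$ or if $1/h$ steps have been taken. Otherwise stop and return the polytopes if $r\le R$. A step has four parts.*

1. *Choose the test $u=u_i$ with probability $h\omega_i\Lambda_i/\mu_i$ for each center $i$, and $u=0$ with the remaining probability. Multiply every $\omega_F$ by $1+h\Lambda_F/L^3$.*
2. *Call $F$ **heavy** if $w_F(u)\ge\theta$, and **light** otherwise. For every family of two or more disjoint heavy candidates with at most $s$ indices in all, add their union as a new candidate. Its polytope and weight are the products of theirs. The old candidates remain.*
3. *Raise an **alarm** with probability $g(u'a)$.*
4. *Call $F$ **strong** if $w_F(u)\ge1/2$. Multiply the weight of every strong candidate by $D/L^3$ if there is an alarm, and by $1+L^{-3}$ if not. If there is no alarm, also **cut** every $F$ with $w_F(u)\ge6s$: intersect $K_F$ with $\{z:|u'Az|\le3\}$ and multiply $\omega_F$ by $1-L^{-2}$. Discard a candidate at its own $L^2$-th cut.*

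Three rounding conventions complete the description.

- In the grid case, a cut polytope is replaced by the convex hull of its grid points.
- In the smooth case, the normal of the slab in $R^F$ is scaled to unit $\infty$-norm and rounded to $n$ bits. Its bound is raised by $O(2^{-n})$, to an $n$-bit number, so that no point of the exact intersection is lost.
- Weights are rounded up to multiples of $2^{-n}$. This adds a negligible total to $\Omega$, which we suppress below.

A candidate is determined by a tree with at most $s$ leaves labelled by indices and with internal nodes labelled by steps. There are thus polynomially many candidates. All polytopes have bounded dimension and all numbers have polynomial length. The random choices can be simulated with negligible error. Hence the algorithm runs in polynomial time.

For the analysis, give each candidate three counters, which start at zero and are added when a union is formed. The *age* $\alpha_F$ increases by one whenever $F$ is strong. The counter $\beta_F$ increases by one whenever $F$ is strong at an alarm. The *exposure* $\varepsilon_F$ increases by $h\Lambda_F$ in part 1.

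**Lemma 1 Deterministic Bounds** *At all times $n^{-s}\le\omega_F\le n^2$, the counters satisfy $\alpha_F,\varepsilon_F=O(L^4)$ and $\beta_F=O(1)$, and*

$$\lambda_F:=(6k/n)^{|F|}D^{\beta_F}\le D^{-|F|/2}\omega_F . \tag{4}$$

*At the start of each step, $\sum_{\rm centers}\omega_i\Lambda_i\ge r/2$ and*

$$\sum_{\rm centers}\omega_i\Lambda_i(u_i'c)^2\le O(D^{-3})\,c'M^+c\qquad\text{for all }c. \tag{5}$$

*Each center satisfies $\sum_F\omega_Fw_F(u_i)^2\le D^{-2}$ and $\mu_i\le D^{-2}$. If it is chosen, the heavy candidates have total weight at most $L^{O(1)}\mu_i$, the new unions at most $\mu_i/L^3$, and the strong candidates before part 4 at most $O(\mu_i)$.*

**Proof:** The tree of a candidate has fewer than $2s$ nodes, so cuts reduce its weight by a factor of at most $16^s$. Hence $\omega_F\ge n^{-s}$. It follows that $h\Lambda_F\le1$ and, since $\mu_i\ge\omega_i$, that the probabilities in part 1 sum to at most one. A step begins with $\Omega\le D^2k\le n$. Generators that are not centers contribute at most $sD^4\Omega\le R/2<r/2$ to $\sum\omega_i\Lambda_i$.

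For a center, $\tau_i^q\mu_i\ge\mu(1)\ge n^{-s}$, so $\tau_i^{-2}\le n^{2(s+1)/q}\le D$. Inequality (5) now follows from $\Lambda_i\ge D^4$ and $\sum_i\omega_i(c_i'M^+c)^2=c'M^+c$. By (3),

$$\sum_F\omega_Fw_F(u_i)^2\le s\,u_i'Mu_i\le36s^3D^{-3}\le D^{-2},$$

which also bounds $\mu_i$. By the choice of $\tau_i$, candidates with $w_F(u_i)\ge y$ have total weight at most $(6s/y)^q\mu_i$ for $0<y\le6s$. Part 1 at most doubles this. Taking $y=\theta$ bounds the heavy weight. The new unions weigh at most its square, which is below $\mu_i/L^3$. Taking $y=1/2$ then bounds the strong weight.

Consequently no weight exceeds $2nD\le n^2$. On the other hand, each of

$$(1+L^{-3})^{\alpha_F},\qquad (D/L^3)^{\beta_F},\qquad \exp(\varepsilon_F/2L^3)$$

is at most $16^s(Dk/n)^{-|F|}\omega_F$. This gives the bounds on the counters and then (4). ■

**Lemma 2 Effect of Cuts** *In the grid case no candidate is discarded. In the smooth case, if $F$ has been cut $L^2-1$ times, an independent copy of $v_F$ lies in $K_F$ with negligible probability.*

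**Proof:** Let $K$ be a symmetric convex body of dimension $p\le s$ on which a linear function has maximum $w$. Shrink each half of $K$ towards its extreme point. This shows that the part where the function has modulus at least $\eta w$ has at least the fraction $(1-\eta)^p$ of the volume. An exact cut has $\eta\le1/(2s)$, so it at least halves the volume.

A $p$-dimensional grid polytope in the cube has volume between $Q^{-p}/p!$ and $O(1)$. The dimension can fall at most $s$ times, so only $O(L)$ cuts are possible.

In the smooth case rounding adds $O(2^{-n})$ to the volume at each cut. After $L^2-1$ cuts the volume is $O(2^{-L^2})$. The inradius is then $O(2^{-L^2/s})$, and by symmetry $K_F$ lies in a slab whose width is of that order. Condition on all values except the one on which the normal of the slab is largest. The probability is $O(Q\,2^{-L^2/s})$. ■

## 4. Survival of the Planted Solution

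The *history* $H$ is the sequence of chosen centers and alarms. It determines all candidates and the law of the next test.

Given $S$ and $H$, define the *true blocks* as follows. Initially they are the singletons in $S$. In each step the heavy true blocks, if there are any, are replaced by one block $U$: the sole heavy block, or their union from part 2. We call $S$ *intact* until such a union has more than $s$ indices or a true block is discarded. After that there are no true blocks. A test is *active* if $U$ exists and is strong. Its *light sum* is the sum of $u'A\bar x_F$ over the light true blocks.

Blocks that are heavy in the same step remain together. This gives the following property.

> **(Removal)** Suppose $S$ is intact and $E$ is a union of its current true blocks. Under the same history, $S\setminus E$ is intact, and at every time so far its true blocks are those of $S$ that are disjoint from $E$.

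We analyze a *reference run*, which differs from Algorithm 1 only in that inactive tests raise an alarm with probability $1/D$. Probabilities refer to this run until the final proof of the section.

**Lemma 3 Termination** *For fixed $S$ and $v$ with $|S|=k$, the reference run aborts with probability $O(1/D)$.*

**Proof:** Let $\mu=\mu_i$ for the chosen test, with $\mu=0$ if $u=0$. Without an alarm, cuts remove weight at least $\mu/L^2$. By Lemma 1, the change in $\Omega$ during a step is at most

$$\frac{hr}{L^3}-\frac{\mu}{L^2}+O\!\left(\frac{\mu}{L^3}\right)+\mathbf 1_{\rm alarm}\,O\!\left(\frac{D\mu}{L^3}\right).$$

For an inactive test the last term has mean $O(\mu/L^3)$. For an active alarm it is at most one. Each active alarm increases $\beta_F$ for a true block, so their number $N_t$ after $t$ steps is at most $Ck$, with $C=O(1)$. Since $\mathbb E\mu\ge hr/2$ and $r>R$, the quantity

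$$\Omega+\frac{thR}{3L^2}+Ck-N_t$$

is a nonnegative supermartingale until the run ends. It starts at $O(Dk)$ and is at least $D^2k$ upon aborting. The maximal inequality gives the claim. ■

We need two concentration inequalities. For the first, let $X_1,X_2,\dots$ be adapted symmetric matrices of order at most $n$, with $0\preceq X_l\preceq\rho I$. Then

$$P\Big(\exists t:\ \Big\|\sum_{l\le t}\mathbb E_{l-1}X_l\Big\|\le\rho\ \text{ and }\ \Big\|\sum_{l\le t}X_l\Big\|>L^2\rho\Big)\le ne^{-L^2}. \tag{6}$$

Indeed, consider a matrix martingale whose increments are at most $\rho I$. The matrix Freedman inequality [17, Theorem 1.2] bounds by $n\exp(-y^2/(2\sigma^2+2\rho y/3))$ the probability that its largest eigenvalue reaches $y$ while its predictable variance has norm at most $\sigma^2$. Apply this to the centered sums with $\sigma=\rho$ and $y=(L^2-1)\rho$.

The second inequality is of the type proved in [2]. We include a short proof by the Bochner method of [4]. For $\sigma\in\{\pm1\}^N$, let $\sigma^i$ be $\sigma$ with its $i$-th sign reversed.

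**Lemma 4 Weakly Interacting Signs** *Let $\sigma$ have law $\pi\propto e^{V}$, where $V(-\sigma)=V(\sigma)$. Let $\Delta(\sigma)$ have zero diagonal and off-diagonal entries*

$$\Delta_{ij}=V(\sigma)+V(\sigma^{ij})-V(\sigma^i)-V(\sigma^j).$$

*If $\|\Delta(\sigma)\|\le1/2$ for all $\sigma$, then $P(|y'\sigma|>t)\le4e^{-t/2}$ whenever $\|y\|\le1$.*

**Proof:** Put $\nabla_if=f(\sigma^i)-f(\sigma)$ and $\kappa_i=e^{\nabla_iV/2}$. The generator $\mathcal Gf=\sum_i\kappa_i\nabla_if$ is irreducible and reversible for $\pi$, with Dirichlet form $\mathcal E(f)=\frac12\sum_i\mathbb E\,\kappa_i(\nabla_if)^2$. Pairing $\sigma$ with $\sigma^i$ gives

$$\mathbb E\,\kappa_i(\nabla_if)^2\le\mathbb E(\nabla_if)^2=\mathbb E\,\kappa_i^2(\nabla_if)^2 .$$

For $i\ne j$, the quantity $\pi\kappa_i\kappa_je^{\Delta_{ij}/4}$ is constant on the four points $\sigma,\sigma^i,\sigma^j,\sigma^{ij}$. The sum of $\nabla_if\,\nabla_jf$ over them is $(\nabla_i\nabla_jf)^2\ge0$. Subtracting these nonnegative terms from $\mathbb E(\mathcal Gf)^2$ yields

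$$\mathbb E(\mathcal Gf)^2\ge\mathbb E\,\zeta'(I-J)\zeta,\qquad \zeta_i=\kappa_i\nabla_if,\quad J_{ij}=e^{\Delta_{ij}/4}-1 .$$

The matrix $J-\Delta/4$ has absolute row sums at most $\|\Delta\|^2/16$, so $\|J\|\le1/2$. Hence $\mathbb E(\mathcal Gf)^2\ge\mathcal E(f)$. The spectral gap is therefore at least one, and $\operatorname{Var}f\le\frac12\sum_i\mathbb E(\nabla_if)^2$.

Let $G(z)=\mathbb Ee^{zy'\sigma}$. For $|z|\le1/2$, taking $f=e^{zy'\sigma/2}$ gives $G(z)\le G(z/2)^2/(1-z^2)$. Since $\mathbb E\sigma=0$, iteration gives $G(\pm1/2)\le2$. Markov's inequality completes the proof. ■

For the next lemma, let each index belong to $S$ independently with probability $k/n$.

When $S$ is intact, define a matrix $Z$ with a row for each active test so far and a column for each current true block. Write $u^l$ for the test of step $l$. The *owner* of row $l$ is the current block containing that step's block $U$. Set $Z_{lF}=0$ for the owner and $Z_{lF}=(u^l)'A\bar x_F$ otherwise. A block owns at most $\alpha_F=O(L^4)$ rows.

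The run is *good* after $t$ steps if the following hold.

**(a)** $S$ is intact, $\bar x_F\in K_F$ for every true block, and all light sums so far have modulus at most $1/2$.

**(b)** $\|Z\|\le L^{-12}$.

**(c)** For every family $\mathcal D$ of true blocks, with union $E$,

$$P(S,H\mid v)\le P(S\setminus E,H\mid v)\prod_{F\in\mathcal D}\lambda_F .$$

Here $P(S,H\mid v)$ is the joint probability of that support and history.

**(d)** If another step follows, then for every center at most $L^2$ true blocks are heavy, and the light ones satisfy $\sum w_F(u_i)^2\le\theta^2L^2$. Moreover, for all real numbers $z_F$ indexed by the true blocks, the vector $c=\sum z_FA\bar x_F$ satisfies

$$c'M^+c\le sL^2\sum z_F^2(1+\Lambda_F). \tag{7}$$

**Lemma 5 The Run Stays Good** *The probability $p_*$ that the reference run ever fails to be good is at most $2n^{-5}$.*

**Proof:** Check the conditions in the order (a), (b), (c), (d) at each time. We bound the probability that each is the first to fail.

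*Step 1: condition (c).* Fix $S$, $v$ and a nonempty $E\subset S$. Let $\xi_l=(u^l)'A\bar x_E$ if test $l$ is active and its block $U$ is disjoint from $E$. Otherwise let $\xi_l=0$. Let $\psi_l$ be $\ln g$ if step $l$ raises an alarm, and $\ln(1-g)$ if not. Consider

$$T_E=\sum_{l\le t}\big[\psi_l((u^l)'a)-\psi_l((u^l)'a-\xi_l)\big].$$

The number $\xi_l$ is known before the alarm is drawn. The $l$-th term has modulus at most $L^9|\xi_l|$. Its conditional mean is at most $L^9\xi_l^2/2$, because at an active test the derivative of $\psi_l$ has mean zero. Hoeffding's lemma with parameter $L^2$ shows that $\exp(L^2T_E-L^{22}\sum\xi_l^2)$ is a supermartingale. Therefore

$$P\Big(\exists t:\ T_E>|E|\ \text{ and }\ \sum_{l\le t}\xi_l^2\le L^{-24}|E|\Big)\le e^{-(L^2-1)|E|}.$$

The sum of these bounds over all $E$ is negligible.

Suppose that (a) and (b) hold and that $E$ is the union of $\mathcal D$. Then $\sum\xi_l^2\le\|Z\|^2|\mathcal D|$, so we may assume $T_E\le|E|$. Use Removal to compare the likelihoods of $H$ under $S$ and $S\setminus E$.

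- The choices of tests, and the outcomes of tests inactive for $S$, have equal probabilities.
- Active tests with owner outside $\mathcal D$ contribute the ratio $e^{T_E}$.
- Active tests with owner in $\mathcal D$ are inactive for $S\setminus E$. Each contributes a ratio of at most $D$ if it raised an alarm, and at most one otherwise. There are $\sum_{\mathcal D}\beta_F$ such alarms.

The ratio of the prior probabilities is at most $(2k/n)^{|E|}$. Since $2e<6$, (c) follows.

*Step 2: comparison with independent sampling.* Fix $v$ and $H$. For a family $\mathcal Y$ of candidates, let $W(\mathcal Y)$ be the conditional probability that $S$ is intact with true blocks $\mathcal Y$. Define

$$\nu(\mathcal Y)=\max_{\mathcal X}\ W(\mathcal X)\prod_{F\in\mathcal X\setminus\mathcal Y}\lambda_F^{-1}.$$

The maximum is over families $\mathcal X\supset\mathcal Y$ of true blocks for which (a) and (c) hold, and is zero if there are none. By (c) and Removal, $\nu\le W$, with equality on the families satisfying (a) and (c). Also $\nu(\mathcal Y\cup\{F\})\le\lambda_F\nu(\mathcal Y)$ for $F\notin\mathcal Y$.

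After normalizing $\nu$, a candidate $F$ is thus present with probability at most $\lambda_F$, whatever is known about the others. Revealing the candidates one at a time gives the following.

> **(Domination)** For any increasing property of families, the conditional probability that (a) and (c) hold and the true blocks have the property is at most its probability when each $F$ is sampled independently with probability $\min(1,\lambda_F)$.

*Step 3: condition (d).* Apply Domination, counting only candidates with $v_F\in K_F$, and recall that $\lambda_F\le\omega_F$. For each center, Lemma 1 shows that the expected number of heavy candidates sampled is at most one. The expected sum of squared light widths is at most $D^{-2}\le\theta^2$. The scalar case of (6) gives the first two assertions of (d).

By (3), the vectors $y_F=(M^+)^{1/2}Av_F/\sqrt{1+\Lambda_F}$ satisfy $\|y_F\|^2\le s$ and $\sum\omega_Fy_Fy_F'\preceq sI$. Applying (6) to $y_Fy_F'$ on the range of $M$ gives (7). The total failure probability over all centers and steps is negligible.

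*Step 4: condition (a).* Suppose the run is good before a step. There are four ways in which (a) can fail during it.

First, the heavy true blocks may have more than $s$ indices in all. For center $i$, Domination, (4) and Lemma 1 bound this probability by

$$D^{-s/2}\Big(\exp\Big(\sum_{F\text{ heavy}}\omega_F\Big)-1\Big)\le n^{-7}L^{O(1)}\mu_i .$$

The mean of $\mu_i$ over the choice of test is at most $hn$. Summing over $1/h$ steps gives at most $n^{-5}$.

Second, the light sum may exceed $1/2$ in modulus. Condition on $S$, $H$, the new test, and $v$ up to a change of sign on each true block. Such changes preserve intactness, membership in $K_F$, condition (b) and the width bounds in (d), and we use only these. By symmetry of the values, the signs have law proportional to $e^{V(\sigma)}$, where

$$V(\sigma)=\sum_{l\text{ active}}\psi_l(Y_l),\qquad Y_l=\sum_F\sigma_F(u^l)'A\bar x_F .$$

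The function $V$ is even. We verify the other hypothesis of Lemma 4, writing dots for derivatives.

Put $C_{lF}=-2\sigma_FZ_{lF}$. Then $\|C\|\le2L^{-12}$, and the matrix $(C_{lF}^2)$ has row and column sums at most $4L^{-24}$. Hence any matrix with entries $O(L^9C_{lF}^2)$ has norm $O(L^{-15})$. If neither $F$ nor $G$ owns row $l$, its contribution to $\Delta_{FG}$ is

$$\ddot\psi_l(Y_l)C_{lF}C_{lG}+N_{lF}C_{lG}+C_{lF}N_{lG}+O(L^9C_{lF}^2C_{lG}^2),$$

where

$$N_{lF}=\dot\psi_l(Y_l+C_{lF})-\dot\psi_l(Y_l)-\ddot\psi_l(Y_l)C_{lF}=O(L^9C_{lF}^2).$$

This follows by integrating $\ddot\psi(Y+y+z)=\ddot\psi(Y+y)+\ddot\psi(Y+z)-\ddot\psi(Y)+O(L^9|yz|)$ in $y$ and $z$. Summed over $l$, these contributions form a matrix of norm $O(L^{-15})$, also after its diagonal is removed.

If $F$ owns row $l$, its contribution is $\eta_lC_{lG}+O(L^9C_{lG}^2)$, where $|\eta_l|\le2L^9$ and $\eta_l$ does not depend on $G$. These rows form a matrix of norm $O(L^{-3})$. Adding the $O(L^4)$ rows of each owner multiplies the norm by $O(L^2)$. The case in which $G$ owns the row is the transpose. Hence $\|\Delta\|=O(1/L)$.

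By (d), the light sum is a linear function of $\sigma$ whose coefficient vector has norm at most $\theta L=L^{-16}$. By Lemma 4 it exceeds $1/2$ in modulus with negligible probability.

Third, a cut may remove $\bar x_U$ from $K_U$. This requires $|u'A\bar x_U|>3$. The test is then active, and if the light sum is at most $1/2$ in modulus, $|u'a|>2$. The alarm is missed with probability at most $e^{-L^2}$.

Fourth, a true block $F$ may be discarded. By Lemma 2 this happens only in the smooth case, and $F$ must already have been cut $L^2-1$ times. Apply (c) with $\mathcal D=\{F\}$, and note that $P(S\setminus F,H\mid v)$ does not depend on $v_F$. Summing over supports, values and histories bounds the probability by

$$\mathbb E\sum_F\lambda_F\,P(\tilde v_F\in K_F\mid H).$$

Here $\tilde v$ is an independent copy of $v$, and the sum is over candidates cut $L^2-1$ times. This is negligible by Lemma 2 and $\sum\lambda_F\le n$.

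*Step 5: condition (b).* Fix $v$. We separate the rows of $Z$ from its columns by a random coloring, as in [5]. Color each index red or blue independently with equal probabilities. Let $\tilde Z$ retain the rows whose owner is entirely red and the columns that are entirely blue, with zeros elsewhere.

A nonzero entry of $Z$ involves two disjoint blocks. So the average of $\tilde Z$ over colorings is $Z$ with each row and column scaled by a factor of at least $2^{-s}$. Since $\|\tilde Z\|\le\|Z\|$, it follows that

$$\|\tilde Z\|\ge\tfrac12 4^{-s}\|Z\|\quad\text{with probability at least }\tfrac12 4^{-s}\text{ over the coloring.} \tag{8}$$

Fix one of the $O(L^4)$ possible ages $\alpha$. Call step $l$ a *hit* if it is active and its block $U$ is entirely red and has age $\alpha$ before part 4. Let $\mathcal F_l$ record the coloring and, through step $l$, the history, the hits and the entirely blue true blocks.

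Removing the block $U$ of a hit from $S$ leaves the record $\mathcal F_{l-1}$ unchanged. The blue blocks are unchanged by Removal. No earlier hit involved a part of $U$, for then the age of $U$ would exceed $\alpha$. Apply (c) to each family of heavy candidates that could form $U$. By (4) and the bound on the strong weight,

$$P(\text{hit at }l,\ \text{good at }l-1\mid\mathcal F_{l-1},i)=O(\mu_i). \tag{9}$$

Call a hit *irregular* if $P(\text{hit at }l\mid\mathcal F_{l-1},i)>D\mu_i$. Let $I$ be the event that an irregular hit occurs. Let $I_0$ be the event that the first one occurs in a step before which the run is good. Summing (9) over the possible first steps, and averaging over $v$, gives $P(I_0)\le O(1/D)P(I)$. Also $P(I)\le P(I_0)+p_*$. Thus

$$P(I_0)=O(p_*/D). \tag{10}$$

For step $l$ and center $i$ define $y^{l,i}\in R^n$ as follows. Its $j$-th component is $u_i'A\bar x_F/|F|$ if $j$ lies in a light, entirely blue true block $F$, and zero otherwise. This vector is determined by $\mathcal F_{l-1}$ and $i$. Let $X_l=y^{l,i}(y^{l,i})'$ if step $l$ is a regular hit with center $i$ and $\|y^{l,i}\|\le\theta L$. Otherwise let $X_l=0$. By (d), the norm restriction is automatic when the run is good before the step.

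For $z\in R^n$, let $z_F$ now denote the average of $z$ over $F$. Write the sum over light blue blocks as the sum over all blue blocks minus the sum over the at most $L^2$ heavy ones. When the run is good, (3), (5) and (7) give

$$z'(\mathbb E_{l-1}X_l)z\le hD\sum_{\rm centers}\omega_i\Lambda_i(z'y^{l,i})^2\le O(L^2D^{-2})\sum_{F\text{ true}}h(1+\Lambda_F)z_F^2 .$$

We have $z_F^2\le\sum_{j\in F}z_j^2$. For a fixed $j$, the sum of $h(1+\Lambda_F)$ over the successive blocks containing it is at most one plus the exposure of its last block, hence $O(L^4)$. Up to and including the step of the first failure, therefore,

$$\Big\|\sum_l\mathbb E_{l-1}X_l\Big\|=O(L^6D^{-2})\le\theta^2L^2 .$$

By (6), $\|\sum_lX_l\|\le\theta^2L^4$ up to that step, except with negligible probability.

Suppose that (b) is the first condition to fail, and that for every age this bound holds and $I_0$ does not occur. Every nonzero row of $\tilde Z$ then comes from a regular hit of some age. Its entry in a blue column $F$ is the sum of $y^{l,i}_j$ over $j\in F$. Consequently

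$$\|\tilde Z\|^2\le s\cdot O(L^4)\cdot\theta^2L^4=O(L^{-26}).$$

Since $\|Z\|^2>L^{-24}$, the coloring cannot be one of those in (8). By (8) and (10), the probability that (b) fails first is at most $O(L^4/D)\,p_*$ plus a negligible quantity.

Adding the bounds of Steps 1, 3, 4 and 5 gives $p_*\le n^{-5}+o(1)p_*+o(n^{-5})$, which proves the lemma. ■

**Proof of Proposition 2:** At an inactive test of a run that stays good, $|u'a|\le1/2+1/2$, so $g(u'a)=1/D$. For fixed $S$ and $v$, every history that stays good therefore has the same probability in Algorithm 1 as in the reference run.

Under independent sampling, $|S|=k$ with probability at least $1/(n+1)$. Condition on this event. By Lemma 5 and Markov's inequality, outside a set of pairs $(S,v)$ of probability $8(n+1)n^{-5}\le n^{-3}$, the run stays good with probability at least $3/4$. By Lemma 3 it stays good and does not abort with probability at least $1/2$.

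It then stops with $r\le R$. By (3), the images of all the polytopes lie in the range of $M$. By (a), the true blocks give the required partition of $S$. ■

## 5. Conclusion and Outlook

For solutions planted with a random support and independent symmetric values of grid or smooth type, the matrix can force a loss of at most $n^\gamma$ over the planted sparsity when linear equations are solved in polynomial time. If the $m\times n$ matrix has columns in general position, the minimal $\ell_0$ norm solution is recovered with high probability for $k\le m/(2n^\gamma)$, however badly conditioned the matrix is. This range is optimal up to the factor $2n^\gamma$, because a sparsest solution of $m$ equations never has more than $m$ nonzero components.

The result has limits. The degree of the polynomial grows quickly as $\gamma$ decreases, and we make no claim of practical efficiency. Part (i) of Proposition 1 compares with the planted sparsity, which may exceed the optimum, and it pays for each inequality. The proof uses the random signs in an essential way. We leave open whether arbitrary values can be allowed with the same bound, and whether $n^\gamma$ can be replaced by a power of $\log n$.
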